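# Convex R-Estimation of Shape and Principal Components

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rank-based estimators of principal components are usually obtained by correcting a preliminary estimator, since the available objective functions are discontinuous and nonconvex. We show that, for positive increasing scores, the rank-based central sequence for shape derives from a strictly geodesically convex dispersion function. Its minimizer needs no preliminary shape estimator and no estimate of cross-information. For a known center, fixed dimension and regular scores, we obtain its limit law under every elliptical distribution with no mass at the center, assuming neither a density nor moments. With Gaussian scores, it dominates the empirical covariance matrix whenever fourth moments exist. A constrained version, which is no longer a convex problem, likewise dominates Flury's estimator of identified common principal components, also under heterogeneous radial laws. We then prove a finite-sample Chernoff–Savage theorem for Gaussian scores, a known center and $n\ge Ck$ observations in dimension $k$, uniformly over all radial laws. Outside an event of probability $Ce^{-ck}$, the operator-norm error is $O(\sqrt{k/n})$, and every quadratic risk is at most $1+C/\sqrt k$ times that of the empirical covariance matrix.

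*Keywords and phrases:* Chernoff–Savage theorem, common principal components, elliptical distributions, geodesic convexity, majorization, ranks, R-estimation.

## 1 Introduction

The principal directions of an elliptical distribution are the eigenvectors of its shape matrix, which is defined whether or not moments exist. The same holds for the common principal components (CPC) that several populations share in the model of Flury (1984). Classical estimators of these directions rely on empirical covariances and deteriorate under heavy tails. Tyler's (1987) estimator is insensitive to the tails, but its Gaussian efficiency in dimension $k$ is only $k/(k+2)$.

Ranks reconcile the two requirements. Hallin, Oja and Paindaveine (2006) constructed R-estimators of shape, and Hallin, Paindaveine and Verdebout (2013), hereafter HPV, did so for principal and common principal components. These estimators are efficient at a chosen density. By an inequality of Paindaveine (2006), in the line of Chernoff and Savage (1958), their Gaussian-score versions are never less efficient than covariance-based methods. For CPC, HPV obtain this when all populations have the same radial density.

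Both papers set aside the minimization of a rank criterion, which HPV describe as piecewise constant and nonconvex, and use Le Cam's one-step method instead. That method requires a preliminary estimator, a discretization and an estimate of a cross-information quantity. Its theory rests on local asymptotic normality, and covers smooth densities in fixed dimension. In regression, Jaeckel's (1972) convex dispersion makes such corrections unnecessary. Does shape have a counterpart to it? And does the superiority of ranks survive without smoothness, or when the dimension grows?

In this paper, we answer these questions by means of the criterion
$$D(V)=\sum_{j=1}^n a_{R_j(V)}\log d_j^2(V),\qquad \det V=1,$$
where $d_j(V)$ is the $j$th Mahalanobis distance, $R_j(V)$ is its rank, and the scores $a_j$ are positive and increasing. For a known center and regular scores, we prove that

(i) $D$ is strictly geodesically convex, and its minimizer is the limit of a globally convergent algorithm;

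(ii) in fixed dimension, the minimizer is root-$n$ consistent, with an explicit and possibly degenerate normal limit, under every radial law on $(0,\infty)$;

(iii) the Chernoff–Savage property holds for all such laws with finite fourth moments, and extends to identified CPC under heterogeneous laws;

(iv) for Gaussian scores and $n\ge Ck$, it holds in finite samples, uniformly in the radial law, up to a relative error $C/\sqrt k$ and an event of probability $Ce^{-ck}$.

Local asymptotic expansions cannot be used for (iv), since the radial law may be arbitrarily irregular at the scale of the estimation error. We use a monotonicity property instead: up to a small remainder, ranks can only pull the eigenvalues of the error matrix towards each other.

Constant scores give Tyler's criterion. Its geodesic convexity is due to Auderset *et al.* (2005); see also Wiesel (2012). The existence argument below follows Kent and Tyler (1988) and, for unequal weights, Barthe (1998). Roelant *et al.* (2009) minimize a rank-weighted sum of the $d_j^2(V)$; it is the logarithm that makes the gradient depend on signs and ranks alone. Our fixed-dimensional proofs borrow the convexity method of Heiler and Willers (1988) and Pollard (1991), and a quantile regression argument of Knight (1998). In growing dimension, Tyler's estimator has been studied by Zhang *et al.* (2016), Franks and Moitra (2020), and Lau and Ramachandran (2025), whose bound we use. We know of no such result for R-estimators of shape.

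The paper is organized as follows. Section 2 gives the assumptions. Section 3.1 defines the estimator, Section 3.2 derives its fixed-dimensional asymptotics, and Section 3.3 treats principal and common principal components. Section 4 deals with growing dimension. Section 5 lists the limits of the results, and proofs are in the appendix.

## 2 Main assumptions

### 2.1 Elliptical distributions

Let $k\ge2$, and let $\mathcal V$ be the set of positive definite $k\times k$ matrices with determinant one. For symmetric matrices, put $\langle A,B\rangle:=\operatorname{tr}(AB)$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $|\cdot|$ for the Euclidean norm.

**Assumption (A1).** The observations are $X_j=\theta+d_jV^{1/2}U_j$, $j=1,\dots,n$, with $V\in\mathcal V$. The $U_j$ are uniform on the unit sphere, the $d_j$ have an arbitrary common law $g$ on $(0,\infty)$, and all these variables are independent.

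The center $\theta$ is known, except in Proposition 3.5. Put $W_j:=U_jU_j'-I/k$. For traceless symmetric $H$,
$$\mathrm E\langle W_j,H\rangle^2=\frac{2\|H\|^2}{k(k+2)}.\tag{2.1}$$
Let $Q$ be the quantile function of $L_j:=\log d_j^2$. We may write $L_j=Q(u_j)$, with $u_j$ independent, uniform on $(0,1)$ and independent of the $U_j$. Let $R_j$ be the rank of $u_j$. When fourth moments exist, the kurtosis is
$$\kappa:=\frac{k}{k+2}\,\frac{\mathrm Ed_1^4}{(\mathrm Ed_1^2)^2}-1\ \ge\ -\frac2{k+2}.$$

### 2.2 Score functions

**Assumption (A2).** The function $K:(0,1)\to(0,\infty)$ is square-integrable and continuously differentiable, with $K'>0$ and $\int_0^1K=k$. For each $\lambda>1$, the ratio $K'(v)/K'(u)$ is bounded over the pairs whose odds $v/(1-v)$ and $u/(1-u)$ are within a factor $\lambda$ of each other.

The last condition holds when $K'$ is regularly varying at both ends. Thus (A2) covers the Wilcoxon, Student and power-exponential scores. It also covers the Gaussian, or van der Waerden, scores $K=\Psi_k^{-1}$, where $\Psi_k$ is the $\chi^2_k$ distribution function. Define
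$$a_j:=n\int_{(j-1)/n}^{j/n}K(u)\,du,\qquad \mathcal J_k(K):=\int_0^1K^2(u)\,du.$$
Then $0<a_1<\dots<a_n$, $\sum a_j=nk$ and, for fixed $K$, $a_n=o(\sqrt n)$.

Being monotone, $Q$ has a finite derivative almost everywhere. With $1/0:=\infty$, we can therefore define, for every $g$,
$$\mathcal I:=\int_0^1\frac{K'(u)}{Q'(u)}\,du\in(0,\infty],\qquad \mathcal J_k(K,g):=k^2+2\mathcal I.\tag{2.2}$$
The singular part of the law of $L_1$ has mass equal to the Lebesgue measure of $\{Q'=0\}$. Hence, if $\mathcal I<\infty$, this law has a density $f$, with distribution function $F$ say, and $\mathcal I=\int K'(F)f^2$.

Under the smoothness assumptions of HPV, the optimal score is $K_g=k-2(f'/f)\circ Q$. An integration by parts then shows that $\mathcal J_k(K,g)$ is their cross-information $\int KK_g$.

## 3 Convex R-estimation

### 3.1 The dispersion function

For $A\in\mathcal V$, let $d_j(A):=|A^{-1/2}(X_j-\theta)|$ and $U_j(A):=A^{-1/2}(X_j-\theta)/d_j(A)$. Let $\mathcal P$ be the convex hull of the permutations of $(a_1,\dots,a_n)$. By the rearrangement inequality, however ties are broken,
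$$D(A):=\sum_ja_{R_j(A)}\log d_j^2(A)=\max_{w\in\mathcal P}D_w(A),\qquad D_w(A):=\sum_jw_j\log d_j^2(A).\tag{3.1}$$

The geodesics of $\mathcal V$ are the curves $A^{1/2}e^{tH}A^{1/2}$ with $H$ symmetric and traceless. In the absence of ties, the derivative of $D$ at $t=0$ along such a curve is $-\langle\sum_ja_{R_j(A)}U_j(A)U_j(A)',H\rangle$. This is the statistic from which the rank-based central sequences of HPV are formed.

**Proposition 3.1** *Let (A1) and (A2) hold, with $a_n<n$.*

*(i) Almost surely, $D$ is strictly convex along geodesics and has a unique minimizer $\hat V$ in $\mathcal V$, which is affine-equivariant. There is $w\in\mathcal P$ with $D_w(\hat V)=D(\hat V)$ such that $\hat V$ is the only solution in $\mathcal V$ of*
$$\frac1n\sum_jw_jU_j(A)U_j(A)'=I.\tag{3.2}$$
*In particular, $d_i(\hat V)<d_j(\hat V)$ implies $w_i\le w_j$.*

*(ii) Let $V_w$ be the minimizer of $D_w$, a weighted Tyler estimator. From any $w^0\in\mathcal P$, iterate*
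$$w^{t+1}_j:=\frac t{t+2}\,w_j^t+\frac2{t+2}\,a_{R_j(V_{w^t})}.$$
*Then, almost surely, $V_{w^t}\to\hat V$ as $t\to\infty$.*

*(iii) For every $g$, the variable $D(V)-D(\hat V)$ is stochastically dominated by $-\min_{A\in\mathcal V}\sum_ja_j\log(U_j'AU_j)$, whose law depends only on $n$, $k$ and $K$.*

By (iii), sublevel sets of $D$ provide geodesically convex confidence regions that are valid in finite samples under every radial law.

### 3.2 Asymptotic results

In the rest of Section 3, $k$, $K$ and $g$ are fixed and $n\to\infty$. Let $G$ be the centered Gaussian traceless symmetric matrix with $\operatorname{Var}\langle G,H\rangle=2\|H\|^2$ for traceless $H$. Put
$$\Delta_n:=n^{-1/2}\sum_ja_{R_j}W_j.$$

**Proposition 3.2** *Under (A1) and (A2), with $1/\infty:=0$,*
$$\sqrt n\,\log\big(V^{-1/2}\hat VV^{-1/2}\big)=\frac{k(k+2)}{\mathcal J_k(K,g)}\,\Delta_n+o_{\rm P}(1)\ \xrightarrow{\ \mathcal L\ }\ \sigma(K,g)\,G,$$
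*where $\sigma^2(K,g):=k(k+2)\mathcal J_k(K)/\mathcal J_k^2(K,g)$.*

For smooth densities, this is the limit law of the one-step estimator. In particular, $\hat V$ is then efficient if $K=K_g$. When $\mathcal I=\infty$, as for any radial law that is not absolutely continuous, the error is $o_{\rm P}(n^{-1/2})$.

Under finite fourth moments, the shape of the empirical covariance matrix has the same limit with $\sigma^2$ replaced by $1+\kappa$.

**Proposition 3.3** *For the van der Waerden scores, $\sigma(K,g)<1+2/k$ for every $g$. If $g$ has a finite fourth moment, then*
$$\mathrm{ARE}:=\frac{1+\kappa}{\sigma^2(K,g)}\ \ge\ (1+\kappa)\Big(\frac{4+k\kappa}{4+(k+2)\kappa}\Big)^2\ \ge\ 1+\frac{\kappa^2}{4(1+\kappa)},\tag{3.3}$$
*and $\mathrm{ARE}=1$ only for Gaussian observations.*

For smooth densities, the inequality $\mathrm{ARE}\ge1$ is that of Paindaveine (2006). Our proof is in the spirit of Gastwirth and Wolff (1968).

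### 3.3 Principal and common principal components

**Assumption (A3).** There are $m\ge1$ independent samples satisfying (A1), with sizes $n_i$, radial laws $g_i$ and shapes $V_i=\beta\Lambda_i\beta'$. Here $\beta=(\beta_1,\dots,\beta_k)$ is orthogonal and $\Lambda_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{ik})$. With $n=\sum n_i$, we have $n_i/n\to r_i>0$. For each $j\ne h$, some $i$ has $\lambda_{ij}\ne\lambda_{ih}$.

Let $D_i$ be the dispersion of sample $i$, based on a score $K_i$ satisfying (A2). Define $\hat\beta$ through any minimizer of $\sum_iD_i(\beta\Lambda_i\beta')$ over orthogonal $\beta$ and diagonal $\Lambda_i\in\mathcal V$. For $m=1$, its columns are the eigenvectors of $\hat V$. Put
$$p_i^{jh}:=r_i\,\frac{(\lambda_{ij}-\lambda_{ih})^2}{\lambda_{ij}\lambda_{ih}}.$$

**Proposition 3.4** *Let (A3) hold, and order and sign the columns of $\hat\beta$ to match those of $\beta$.*

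*(i) The estimator $\hat\beta$ is root-$n$ consistent. The variables $\sqrt n\,\beta_j'\hat\beta_h$, $j<h$, are asymptotically independent and centered normal, with variances*
$$k(k+2)\,\frac{\sum_ip_i^{jh}\mathcal J_k(K_i)}{\big(\sum_ip_i^{jh}\mathcal J_k(K_i,g_i)\big)^2},\tag{3.4}$$
*the sums being over the $i$ with $p_i^{jh}>0$.*

*(ii) For van der Waerden scores and any $g_1,\dots,g_m$ with finite fourth moments, (3.4) is at most the corresponding variance for Flury's Gaussian maximum likelihood estimator. Equality requires all populations with $p_i^{jh}>0$ to be Gaussian.*

An unknown center can be handled as in HPV.

**Proposition 3.5** *Suppose that each population has a density with finite Fisher information for location. Replace its center by a root-$n$ consistent estimator that is locally discrete, that is, has a bounded number of possible values in each ball of radius $O(n^{-1/2})$ around the center. Then Propositions 3.2 and 3.4 still hold.*

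## 4 R-estimation in growing dimension

In this section, $\hat V$ uses the van der Waerden scores, and $C,c$ are absolute positive constants. We measure the error of a scatter estimator $A$ by the traceless matrix
$$\Xi(A):=\frac{k\,V^{-1/2}AV^{-1/2}}{\operatorname{tr}(V^{-1}A)}-I.$$
Write $\Xi_R$, $\Xi_T$ and $\Xi_S$ for the errors of $\hat V$, of Tyler's estimator, and of the empirical covariance matrix about $\theta$.

For traceless symmetric matrices, $A\prec B$ denotes majorization: for every $q$, the sum of the $q$ largest eigenvalues of $A$ is at most that of $B$. Equivalently, $A$ is an average of orthogonal conjugates of $B$. It implies that $A$ is no larger than $B$ in every orthogonally invariant norm.

**Proposition 4.1** *Let (A1) hold with $n\ge Ck$. For every $V$ and $g$, there is an event $\Omega$ of probability at least $1-Ce^{-ck}$ on which*

*(i) $\Xi_R\prec\Xi_T+\mathcal R$ for some traceless symmetric $\mathcal R$ with $\|\mathcal R\|\le C\sqrt{k/n}$;*

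*(ii) $\|\Xi_R\|_{\rm op}\le C\sqrt{k/n}$;*

*(iii) $\hat V=V$, if $g$ is a point mass and $n\ge Ck^3$.*

The Frobenius error of Gaussian covariance estimation has order $k/\sqrt n$, which is larger than the remainder in (i) by a factor $\sqrt k$. The rate in (ii) is the optimal Gaussian rate. Part (iii) shows that ranks can remove Tyler's error entirely.

The next result is the finite-sample Chernoff–Savage theorem. It needs no moments. Put
$$\rho_n:=\mathrm E\Big[n\sum_jd_j^4\Big/\Big(\sum_jd_j^2\Big)^2\Big]\in[1,n].$$

**Proposition 4.2** *In the setting of Proposition 4.1, let $\mathcal T$ be any linear map from the symmetric matrices to a Euclidean space.*

*(i) For every convex loss $\ell\ge0$ with $|\ell(A)-\ell(B)|\le|\mathcal T(A-B)|$,*
$$\mathrm E[\ell(\Xi_R)1_\Omega]\le\mathrm E\,\ell(\Xi_S)+\frac C{\sqrt k}\big(\mathrm E|\mathcal T\Xi_S|^2\big)^{1/2}.$$

*(ii) For quadratic losses,*
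$$\mathrm E\big[|\mathcal T\Xi_R|^21_\Omega\big]\le\frac{1+C/\sqrt k}{\rho_n}\;\mathrm E|\mathcal T\Xi_S|^2.$$

*(iii) Let $V$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_k$ with $\lambda_2\le(1-\tau)\lambda_1$, $\tau>0$, and let $n\ge Ck/\tau^2$. The leading eigenvectors of $\hat V$ and $V$ satisfy*
$$\mathrm E\big[\sin^2\angle(\hat\beta_1,\beta_1)\,1_\Omega\big]\le\Big(1+\frac C{\sqrt k}+\frac C\tau\sqrt{\frac kn}\Big)\frac1n\sum_{h\ge2}\frac{\lambda_1\lambda_h}{(\lambda_1-\lambda_h)^2}.$$

The leading term in (iii) is the first-order risk of classical principal component analysis on Gaussian data.

## 5 Final comments

Convexity uses increasing scores, whereas the one-step method also accommodates nonmonotone ones. For $m\ge2$, the CPC constraint is not convex, so Proposition 3.1(ii) does not compute $\hat\beta$. The limits in Section 3 are pointwise in $g$. The bounds of Section 4 are uniform in $g$, but are informative only for large $k$ and assume a known center. With an unknown center, they apply to the differences $X_{2j}-X_{2j-1}$. This keeps the rates, but halves the sample size.

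## A Appendix

**Proof of Proposition 3.1.** Almost surely, a subspace of dimension $q<k$ contains at most $q$ of the vectors $x_j:=X_j-\theta$. Let $w\in(0,n)^n$ with $\sum w_j=nk$. This covers $\mathcal P$, and forces $n>k$.

Let $H\neq0$ be symmetric and traceless. The second derivative of $t\mapsto\log(y'e^{-tH}y)$ is a variance, and vanishes only if $y$ is an eigenvector of $H$. At most $k<n$ of the vectors $A^{-1/2}x_j$ are eigenvectors of $H$. So $D_w$ has a positive second derivative along every geodesic.

Let $\eta_1\ge\dots\ge\eta_k$ be the eigenvalues of $H$, and $E_q$ the span of its first $q$ eigenvectors. As $t\to\infty$,
$$\frac{D_w(e^{tH})}{nt}\to-k\eta_k-\sum_{q<k}(\eta_q-\eta_{q+1})\sum_{x_j\in E_q}\frac{w_j}n\ >\ -k\eta_k-\sum_{q<k}q(\eta_q-\eta_{q+1})=0.$$
By convexity and compactness of the set of directions, $D_w$ has compact sublevel sets. It therefore has a unique critical point $V_w$, which is its minimizer and is characterized by (3.2).

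As a maximum of finitely many such functions, $D$ is strictly geodesically convex with compact sublevel sets. This gives $\hat V$, and equivariance follows from uniqueness. At $\hat V$, zero is a convex combination of the gradients of the active functions. The same combination of permuted score vectors is the required $w$.

For (ii), let $\varphi(w):=\min D_w$, a concave function. We have $\varphi\le D(\hat V)$ on $\mathcal P$, with equality at the vector just found. By the implicit function theorem, $V_w$ and $\varphi$ are smooth in $w$, and $\varphi$ has gradient $(\log d_j^2(V_w))_j$. The iteration is thus the Frank–Wolfe algorithm with step $2/(t+2)$. For a concave function with Lipschitz gradient on a compact convex set, its values converge to the maximum (Jaggi 2013, Theorem 1). Any limit point $w^*$ then satisfies $D_{w^*}(\hat V)\le D(\hat V)=\varphi(w^*)$, so that $V_{w^*}=\hat V$.

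For (iii), take $V=I$. By (3.1), $D(A)-D(I)\ge\sum_ja_{R_j}\log(U_j'A^{-1}U_j)$, and the $R_j$ are independent of the $U_j$. $\square$

For the next lemma, take $V=I$. For traceless symmetric $H$, put $\xi_j:=\log(U_j'e^{-H/\sqrt n}U_j)$ and define $\Gamma_n$ by
$$\mathcal D_n(H):=D(e^{H/\sqrt n})-D(I)=\sum_ja_{R_j}\xi_j+\Gamma_n(H).$$
Thus $\Gamma_n\ge0$ is the gain from reranking. A Taylor expansion and (2.1) give, uniformly on bounded sets,
$$\sum_ja_{R_j}\xi_j=-\langle\Delta_n,H\rangle+\frac{k\|H\|^2}{2(k+2)}+o_{\rm P}(1).\tag{A.1}$$

**Lemma A.1** *If $\mathcal I<\infty$, then $\Gamma_n(H)\to\mathcal I\|H\|^2/(k(k+2))$ in probability, uniformly on bounded sets. If $\mathcal I=\infty$, then $\inf_{\|H\|=B}\Gamma_n(H)\to\infty$ in probability for every $B>0$.*

**Proof.** Relabel the observations so that $u_1<\dots<u_n$. Let $0<\|H\|\le B$ and $h:=B/\sqrt n$, so that $|\xi_i|\le h$. Put $y_i:=L_i+\xi_i$. The sum of the $n-j$ largest $y_i$ is $\min_t\{(n-j)t+\sum_i(y_i-t)_+\}$. Summation by parts therefore gives
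$$\Gamma_n=\sum_{j<n}(a_{j+1}-a_j)\gamma_j,\qquad \gamma_j:=\min_t\Big\{\sum_{i\le j}(y_i-t)_++\sum_{i>j}(t-y_i)_+\Big\}.$$
The minimum is attained at the $j$th smallest $y_i$, so we may restrict it to $|t-L_j|\le h$. Let $\gamma_j^M\le\gamma_j$ be this restricted minimum when only the terms with $|i-j|\le M\sqrt n$ are kept. For fixed $M$, it is bounded and Lipschitz in $H$, uniformly in $n$ and $j$.

*Local limit.* Fix $u$ at which $q:=Q'(u)$ exists, and let $j=\lceil nu\rceil$. We have $u_j-u=O_{\rm P}(n^{-1/2})$. Uniformly in $|i-j|\le M\sqrt n$, we also have $u_i-u_j=(i-j)/n+o_{\rm P}(n^{-1/2})$, and hence
$$\sqrt n(L_i-L_j)=q(i-j)/\sqrt n+o_{\rm P}(1).$$
Write $t=L_j+s/\sqrt n$ and $\zeta:=-U_1'HU_1$. By the law of large numbers and equicontinuity in $s$,
$$\gamma_j^M\xrightarrow{\rm P}\gamma^M(u,H):=\min_{|s|\le B}\int_0^M\mathrm E(|\zeta-s|-qx)_+\,dx.$$
As $M\to\infty$, this limit increases to $\operatorname{Var}(\zeta)/(2q)$, also when $q=0$. If $q>0$ and $M>3B/q$, the discarded terms vanish with probability tending to one. In that case,
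$$\gamma_j\xrightarrow{\rm P}\operatorname{Var}(\zeta)/(2q).\tag{A.2}$$

*The case $\mathcal I=\infty$.* Bound $\Gamma_n$ from below by using $\gamma_j^M$ and keeping only $j/n\in[1/M,1-1/M]$. By bounded convergence and equicontinuity, this bound converges in probability, uniformly on $\|H\|=B$, to $\int_{1/M}^{1-1/M}K'(u)\gamma^M(u,H)\,du$. These continuous functions of $H$ increase to $\infty$ with $M$. By compactness, they do so uniformly on the sphere.

*The case $\mathcal I<\infty$.* We need uniform integrability in (A.2). Put $j_*:=\min(j,n-j)$, and let $N_j$ count the $i$ with $|i-j|\le j_*/2$ and $|L_i-L_j|\le h$. We claim that $\gamma_j\le4hN_j$. If every $i$ with $|L_i-L_j|\le h$ is counted, take $t=L_j$. Otherwise $N_j\ge j_*/2$, while $\gamma_j\le2hj_*$ because reranking exchanges at most $j_*$ pairs across the cut.

For large $\lambda$, the event $\mathcal E$ that all ratios $nu_i/i$ and $n(1-u_i)/(n+1-i)$ lie in $[1/\lambda,\lambda]$ has probability arbitrarily close to one, uniformly in $n$ (Shorack and Wellner 1986, Chapter 10). On $\mathcal E$, separating the term $i=j$ and using (A2),
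$$n(a_{j+1}-a_j)\gamma_j\le4hn(a_{j+1}-a_j)+C_\lambda Z_j,\qquad Z_j:=h\sum_{i\ne j}1\{|L_i-L_j|\le h\}\sqrt{K'(u_i)K'(u_j)}.$$
Now let $j=\lceil nu\rceil$ with $u$ uniform and independent of the data, and set $a_{n+1}:=a_n$. The first term on the right has mean at most $4ha_n\to0$.

The variable $Z_j$ is attached to a randomly chosen observation. With $\phi:=f\sqrt{K'(F)}\in L^2$,
$$\mathrm EZ_j=h(n-1)\int\phi(x)\int_{x-h}^{x+h}\phi(y)\,dy\,dx\to2B^2\mathcal I.$$
Given that this observation has $L$-value $x$, $Z_j$ has mean tending to $2B^2K'(F(x))f(x)$ and variance $O(h)$, for $f$-almost every $x$. So $Z_j\ge0$ converges in law to a variable with mean $2B^2\mathcal I$, and is therefore uniformly integrable.

We may thus integrate (A.2) on $\mathcal E$, which gives $\Gamma_n(H)\to\mathcal I\operatorname{Var}(\zeta)/2$ in probability. By (2.1), this is the stated limit.

Finally, the Hessian of each $\xi_j$ in $H$ is $O(1/n)$ on a ball. By (3.1), $\mathcal D_n(H)+C\|H\|^2$ is then convex on that ball, for some $C$ independent of $n$. For convex functions, pointwise convergence in probability to a finite limit is locally uniform (Pollard 1991). Apply this to $\mathcal D_n+\langle\Delta_n,\cdot\rangle+C\|\cdot\|^2$ and use (A.1). $\square$

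**Proof of Proposition 3.2.** By equivariance, take $V=I$. By Lindeberg's theorem, $\Delta_n$ converges in law to $\{\mathcal J_k(K)/(k(k+2))\}^{1/2}G$. Put $c_g:=\mathcal J_k(K,g)/(k(k+2))$.

The function $\mathcal D_n$ vanishes at $0$, is convex along rays, and is bounded below by (A.1). Hence its infimum and its sublevel sets are bounded in probability. If $c_g<\infty$, Lemma A.1 gives, uniformly on bounded sets,
$$\mathcal D_n(H)=-\langle\Delta_n,H\rangle+\tfrac12c_g\|H\|^2+o_{\rm P}(1).\tag{A.3}$$
The minimizer is then $\Delta_n/c_g+o_{\rm P}(1)$. If $c_g=\infty$, Lemma A.1 and convexity along rays show that every sublevel set shrinks to $0$ in probability. $\square$

**Proof of Proposition 3.3.** Here $\mathcal J_k(K)=k(k+2)$, so $\sigma=1/c_g<(k+2)/k$. For (3.3) we may assume $\mathcal I<\infty$. Let $T\sim\chi_k^2$ have density $\psi$, and put $s(t):=\exp Q(\Psi_k(t))$. Then $s(T)$ has the law of $d_1^2$. Omitting the argument $T$, we have $\mathcal I=\mathrm E[s/s']$, and the Cauchy–Schwarz inequality gives
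$$(\mathrm Es)^2\le\mathcal I\;\mathrm E[ss'].$$
Since $s^2$ is nondecreasing and $-2\psi'/\psi=1-(k-2)/t$,
$$4\,\mathrm E[ss']\le2\int\psi\,d(s^2)\le\mathrm Es^2-(k-2)\mathrm E[s^2/T]\le\mathrm Es^2-\frac{k-2}k(\mathrm Es)^2.\tag{A.4}$$
In the integration by parts, the boundary term at $0$ is nonpositive, and the one at infinity vanishes along a sequence. The terms in $k-2$ are absent when $k=2$. The last step is again the Cauchy–Schwarz inequality.

It follows that $\mathcal I\ge4k/(4+(k+2)\kappa)$, that is,
$$c_g\ge1-\frac{2\kappa}{4+(k+2)\kappa}.$$
This is the first inequality in (3.3). The right-hand side does not increase when $k$ is replaced by $2$, which gives the second.

If $\mathrm{ARE}=1$, all these inequalities are equalities. Then $s'$ is constant and $s$ has no singular part. Equality in the rest of (A.4) forces $s(0+)=0$ when $k=2$, and $s\propto t$ when $k>2$. In both cases $d_1^2$ is a multiple of a $\chi^2_k$ variable. $\square$

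**Proof of Proposition 3.4.** Minimizers exist because the constraint set is closed. Take $\beta=I$ and write $c_i:=c_{g_i}$. Let $\mathcal D^{(i)}$ and $\Delta^{(i)}$ be the local dispersion and the statistic $\Delta_n$ of sample $i$, and let $H_i$ be the local coordinate of the fitted shape.

We have $\sum_i\mathcal D^{(i)}(H_i)\le0$, and each infimum is $O_{\rm P}(1)$. By the proof of Proposition 3.2, $H_i=O_{\rm P}(1)$. If $c_i=\infty$, then moreover $H_i=o_{\rm P}(1)$, and $\mathcal D^{(i)}(H_i)\ge o_{\rm P}(1)$ by (A.1).

Some linear combination of the $\Lambda_i$ has simple eigenvalues. Hence $\hat\beta=e^{B/\sqrt n}$ and $\hat\Lambda_i=\Lambda_ie^{\Theta_i/\sqrt n}$, where $B$ is skew-symmetric, $\Theta_i$ is diagonal and traceless, and both are $O_{\rm P}(1)$. Up to $o_{\rm P}(1)$, $H_i$ has diagonal $\sqrt{r_i}\,\Theta_i$ and off-diagonal entries $e_i^{jh}B_{jh}$, where
$$e_i^{jh}:=\sqrt{r_i}\,(\lambda_{ih}-\lambda_{ij})/\sqrt{\lambda_{ij}\lambda_{ih}}.$$

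Let $\mathcal S$ be the subspace of those $(B,\Theta_1,\dots,\Theta_m)$ with $\Theta_i=0$ and $B\Lambda_i=\Lambda_iB$ whenever $c_i=\infty$. The estimator is within $o_{\rm P}(1)$ of $\mathcal S$, and on $\mathcal S$ these populations contribute exactly zero. The sum of the quadratic functions (A.3) over the other populations is strictly convex on $\mathcal S$, by Assumption (A3). So the estimator is within $o_{\rm P}(1)$ of its minimizer on $\mathcal S$:
$$B_{jh}=\frac{\sum_ie_i^{jh}\Delta^{(i)}_{jh}}{\sum_ip_i^{jh}c_i}+o_{\rm P}(1).\tag{A.5}$$
This proves (i).

After the scales are profiled out, Flury's estimator minimizes $\sum_in_ik\log\operatorname{tr}(V_i^{-1}S_i)$, where the $S_i$ are the empirical covariances. Each term is geodesically convex and satisfies (A.3) with coefficient $1$ and a linear term converging to $\sqrt{1+\kappa_i}\,G$. The same argument therefore applies. With $\pi_i:=p_i^{jh}/\sum_lp_l^{jh}$, the two variances are the same multiple of $(\sum\pi_ic_i)^{-2}$ and of $\sum\pi_i(1+\kappa_i)$. By Jensen's inequality and Proposition 3.3,
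$$\Big(\sum\pi_ic_i\Big)^{-2}\le\sum\pi_ic_i^{-2}\le\sum\pi_i(1+\kappa_i),$$
and the last step is strict if a non-Gaussian population has $\pi_i>0$. $\square$

**Proof of Proposition 3.5.** By local discreteness, it is enough to center each sample at a deterministic $\theta_n=\theta+O(n^{-1/2})$. The laws with centers $\theta_n$ and $\theta$ are mutually contiguous. So the representations in Proposition 3.2 and (A.5) remain valid, with $\Delta_n$ computed at $\theta_n$. By Hájek's projection theorem (Hájek and Šidák 1967, Chapter V) and contiguity, this statistic is $n^{-1/2}\sum_j\chi(X_j-\theta_n)+o_{\rm P}(1)$ for an even, centered, square-integrable function $\chi$.

Approximate $\chi$ in $L^2$ by an even, smooth, compactly supported function, recentered to have mean zero. The normalized sum of the residuals has small variance under the matching center. By contiguity, it is small in probability under either center. For the smooth part, the effect of replacing $\theta_n$ by $\theta$ is $o_{\rm P}(1)$, since its gradient is odd and thus has mean zero. $\square$

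**Proof of Proposition 4.1.** Take $\theta=0$ and $V=I$. Put
$$\varepsilon:=\sqrt{k/n},\qquad\mu:=\varepsilon+k^{-1/2},\qquad\delta:=k/\sqrt n.$$
We may assume $\mu$ to be smaller than any given absolute constant, since for bounded $k$ the empty event will do.

For $\|B\|\le1$, let $z_j(B):=k\langle W_j,B\rangle$. For traceless $B$, this is the conditional mean of $Z'BZ$ given the direction $U_j$ of a standard Gaussian vector $Z$. Jensen's inequality thus gives $\mathrm Ee^{c|z_j(B)|}\le2$. Likewise, $(\chi_k^2-k)/\sqrt k$ is subexponential uniformly in $k$, so for $w\in\mathcal P$ and $b_j:=w_j-k$,
$$\frac1n\sum_je^{c|b_j|/\sqrt k}\le2.\tag{A.6}$$
In particular, $a_n<n$ and $|b|^2\le Ckn$.

*Step 1: the event $\Omega$.* By Theorem 1.1 of Lau and Ramachandran (2025), Tyler's estimator has relative operator-norm error at most $\eta$, except with probability $Ce^{-c\eta^2n}$, when $\eta\le c$ and $n\ge Ck/\eta^2$. Hence, except with probability $Ce^{-ck}$,
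$$\|\Xi_T\|_{\rm op}\le C\varepsilon.\tag{A.7}$$

Theorem 1 of Adamczak *et al.* (2011) applies to $N\ge p$ independent vectors in $\mathbb R^p$ of norm at most $\sqrt p$, with uniformly subexponential one-dimensional marginals. It states that their empirical second moment matrix is within $C\sqrt{p/N}$ of its mean in operator norm, except with probability $2e^{-c\sqrt p}$. Apply it to the $kW_j$ with $p=k^2$, adding observations if $n<k^2$. This gives
$$\omega^2:=\sup_{\|B\|\le1}\sum_j\langle W_j,B\rangle^2\le C(1+n/k^2).\tag{A.8}$$
Thus $\varepsilon\omega\le C\mu$, and $\|\sum_jt_jW_j\|\le\omega|t|$ for all $t\in\mathbb R^n$.

When $\delta\le\delta_0$, a small absolute constant, we need two further bounds. Let $P$ and $P_n$ be the true and empirical laws of the $X_j$. Let $\mathcal Q$ consist of the intersections of two sets of the form $\{x'Ax>t\}$ or $\{x'Ax\ge t\}$, with $A$ symmetric and $t$ real. Its Vapnik–Chervonenkis dimension $v$ is at most $Ck^2$.

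By Li *et al.* (2001), if $\alpha,\nu,\eta\le1/2$ and $n\ge C(\alpha^2\nu)^{-1}\{v\log(1/\nu)+\log(1/\eta)\}$, then $|P_n-P|\le\alpha(P_n+P+\nu)$ on $\mathcal Q$, except with probability $\eta$. Use this with $\eta=\nu^{k^2}$ and $\alpha=C\delta\{\nu^{-1}\log(1/\nu)\}^{1/2}$, for all dyadic $\nu\in[\delta/8,1/2]$. For each set, choose $\nu$ comparable to $\min(P_n,P)+\delta$. Except with probability $Ce^{-ck^2}$, we obtain
$$|P_n-P|\le C\delta\{\min(P_n,P)+\delta\}^{1/3}\quad\text{on }\mathcal Q.\tag{A.9}$$

Next, choose $t_0=C\log(1/\delta)$ so that $\mathrm E\exp\{c(2|z_j(B)|-t_0)_+\}\le1+\delta^2$. The unit ball lies in twice the convex hull of a net of at most $5^{k^2}$ unit matrices. Markov's inequality on this net and convexity in $B$ give, except with probability $e^{-k^2}$,
$$\sup_{\|B\|\le1}\frac1n\sum_j(|z_j(B)|-t_0)_+\le C\delta^2.\tag{A.10}$$
The expectation of each summand obeys the same bound.

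Let $\Omega$ be the event that (A.7), (A.8) and, if $\delta\le\delta_0$, (A.9) and (A.10) hold. It is invariant under a common rotation of the observations. We work on $\Omega$ from now on.

*Step 2: comparison with Tyler's estimator.* Let $w$ be as in Proposition 3.1(i), and put $M:=n^{-1}\sum_jb_jW_j$. Then $\|M\|\le C\varepsilon\omega\le C\mu$. For traceless symmetric $Y$ with $\|Y\|\le1/4$, let
$$A_Y:=I+\Xi_T+Y,\qquad h_j(Y):=1/(U_j'A_Y^{-1}U_j)\in[1/2,3/2].$$
Tyler's equation reads $A_0=(k/n)\sum_jh_j(0)U_jU_j'$. Hence
$$\Phi(Y):=\frac1n\sum_jw_jh_j(Y)W_j-\Xi_T=M+\mathcal R_1(Y),$$
where
$$\mathcal R_1(Y):=\frac1n\sum_jb_j\{h_j(Y)-1\}W_j+\frac kn\sum_j\{h_j(Y)-h_j(0)\}W_j.$$
Since $|h_j(Y)-1|\le C\varepsilon+\|Y\|$, the first sum has norm at most $C\mu(\varepsilon+\|Y\|)$.

For the second sum, put $B_Y:=A_0^{-1}-A_Y^{-1}=A_0^{-1}YA_Y^{-1}$. Then
$$h_j(Y)-h_j(0)=h_j(Y)h_j(0)\{\langle W_j,B_Y\rangle+k^{-1}\operatorname{tr}B_Y\}.$$
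The terms $\langle W_j,B_Y\rangle$ contribute at most $C\varepsilon^2\omega^2\|Y\|\le C\mu^2\|Y\|$. As $Y$ is traceless, $|\operatorname{tr}B_Y|\le C\sqrt k\,\|Y\|(\varepsilon+\|Y\|)$. Also $\|(k/n)\sum_jh_j(Y)h_j(0)W_j\|\le\frac32\|A_0\|\le C\sqrt k$. Altogether,
$$\|\mathcal R_1(Y)\|\le C(\mu+\|Y\|)(\varepsilon+\|Y\|).$$

For small $\mu$, the map $\Phi$ therefore sends a ball of radius $C\mu$ into itself, and has a fixed point $Y$ there by Brouwer's theorem. At this point, $A_Y=n^{-1}\sum_jw_jh_j(Y)U_jU_j'+tI$ for some real $t$. Multiplying by $A_Y^{-1}$ and taking traces shows that $t=0$. Thus $A_Y$ solves (3.2), and uniqueness gives $A_Y=I+\Xi_R$. We conclude that
$$\Xi_R-\Xi_T=Y=M+\mathcal R_1,\qquad\|Y\|\le C\mu,\qquad\|\mathcal R_1\|\le C\mu(\varepsilon+\|Y\|).\tag{A.11}$$

*Step 3: the direction of the rank correction.* If $\Xi_R=0$, all claims hold. Otherwise, fix an eigenbasis of $\Xi_R$, with eigenvalues in nonincreasing order. Let $\mathcal C$ be the convex cone of traceless matrices that are diagonal in this basis, with nonincreasing entries. We claim that
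$$M=-N+\mathcal R_2,\qquad N\in\mathcal C,\qquad\|\mathcal R_2\|\le C\varepsilon.\tag{A.12}$$
If $\delta>\delta_0$, then $\omega\le C$, and $N=0$ will do. So let $\delta\le\delta_0$, and put $y(x):=x'(I+\Xi_R)^{-1}x$. In the integrals below, $y$ is held fixed and $W:=xx'/|x|^2-I/k$.

The matrix $P[W1\{y<t\}]$ belongs to $\mathcal C$. Indeed, it is diagonal by invariance under sign changes. For $i<l$, exchanging the coordinates $x_i$ and $x_l$ preserves $P$, and does not decrease $y$ when $x_i^2>x_l^2$. This orders the diagonal entries. Since $\Xi_R\neq0$, we have $P(y=t)=0$. Hence $-P[W1\{y>t\}]\in\mathcal C$ as well.

Let $O$ be $\{y>t\}$ or $\{y<t\}$. Let $J$ consist of the indices with $X_j\in O$, together with any of those with $y(X_j)=t$, and put $p:=|J|/n$. We show that
$$\Big\|\frac1n\sum_{j\in J}W_j-P[W1_O]\Big\|\le\frac C{\sqrt n}(p+\delta)^{1/4}.\tag{A.13}$$
Fix $\|B\|\le1$ and write $z=k\langle W,B\rangle$. The sets $O\cap\{\pm z>s\}$ belong to $\mathcal Q$. Integrating over $s$, we get from (A.9) and (A.10)
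$$|(P_n-P)[z1_O]|\le C\delta^2+C\delta\int_0^{t_0}\{\min(p,2e^{-cs})+\delta\}^{1/3}ds\le C\delta(p+\delta)^{1/4}.$$
By (A.9), $P_n(y=t)\le C\delta^{4/3}$. So the tied observations contribute at most $C\delta^{4/3}t_0+C\delta^2\le C\delta^{5/4}$. Dividing by $k$ proves (A.13).

Now let $s_0:=C\sqrt k\log(1/\delta)$, and write
$$b_j=\int_0^{s_0}\big(1\{b_j>s\}-1\{b_j<-s\}\big)\,ds+b_j^*.$$
By (A.6), $|b^*|^2\le Ckn\delta^2$. So $b^*$ contributes at most $\omega|b^*|/n\le C\varepsilon$ to $M$. By Proposition 3.1(i), a nonempty set $\{j:b_j>s\}$ has the above form with $O=\{y>t\}$. A nonempty set $\{j:b_j<-s\}$ has that form with $O=\{y<t\}$. In both cases $p\le2e^{-cs/\sqrt k}$.

Replace each empirical sum by its population counterpart. The resulting integral lies in $-\mathcal C$, and by (A.13) the error is at most
$$\frac C{\sqrt n}\int_0^{s_0}\big(e^{-cs/\sqrt k}+\delta\big)^{1/4}ds\le C\varepsilon.$$
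This proves (A.12).

*Step 4: conclusion.* With $\mathcal R:=\mathcal R_1+\mathcal R_2$, we have $\Xi_R+N=\Xi_T+\mathcal R$. Both $\Xi_R$ and $N$ lie in $\mathcal C$, so each of them is majorized by their sum. In particular,
$$\|Y\|\le2\|\Xi_T\|+\|\mathcal R\|\le C\sqrt k\,\varepsilon+C\mu\|Y\|,$$
so that $\|Y\|\le C\sqrt k\,\varepsilon$. Together with $\|Y\|\le C\mu$, this gives $\mu\|Y\|=\varepsilon\|Y\|+k^{-1/2}\|Y\|\le C\varepsilon$. Hence $\|\mathcal R\|\le C\varepsilon$, which is (i). Part (ii) follows from (A.7).

For (iii), suppose that $\Xi_R\ne0$. Let $B$ be the traceless part of $(I+\Xi_R)^{-1}$, scaled to norm one. The radii being equal, $z_j=z_j(B)$ is an increasing function of $y(X_j)$. With $z_{(1)}\le\dots\le z_{(n)}$, it follows that
$$k\langle M,B\rangle=\frac1n\sum_j(a_j-k)z_{(j)}=\frac1{n^2}\sum_{i<j}(a_j-a_i)(z_{(j)}-z_{(i)}).$$
Under $P$, $z$ is centered and subexponential, with variance at least one. So $\{z>c\}$ and $\{z<-c\}$ have probabilities bounded away from zero. By (A.9), so do their empirical frequencies. Since $K(3/4)-K(1/4)\ge c\sqrt k$, we get $\|M\|\ge c/\sqrt k$. On the other hand,
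$$\|M\|\le\|N\|+C\varepsilon\le\|\Xi_T+\mathcal R\|+C\varepsilon\le Ck/\sqrt n.$$
This is impossible when $n\ge Ck^3$ with $C$ large. $\square$

**Proof of Proposition 4.2.** Put $\Xi_0:=(k/n)\sum_jW_j$. We have $\Xi_S=k\sum_jd_j^2W_j/\sum_jd_j^2$. Since the radii are exchangeable and independent of the $U_j$,
$$\mathrm E[\Xi_S\mid U_1,\dots,U_n]=\Xi_0,\qquad\mathrm E\|\Xi_S\|^2=\rho_n\,\mathrm E\|\Xi_0\|^2=\rho_n\,\frac{k(k-1)}n.\tag{A.14}$$

We first show that
$$\mathrm E\big[\|\Xi_T-\Xi_0\|^21_\Omega\big]\le C\varepsilon^2.\tag{A.15}$$
Let $S_*:=n^{-1}\sum_jT_jU_jU_j'$, with independent $T_j\sim\chi_k^2$, and let $h_j^*:=1/(U_j'S_*^{-1}U_j)$. Then $\mathrm E\|S_*-I-\Xi_0\|^2=2\varepsilon^2$. By the Sherman–Morrison formula and the law of a Wishart Schur complement, $nh_j^*$ is the sum of $T_j$ and an independent $\chi^2_{n-k}$ variable. Hence $\mathrm E\sum_j(h_j^*-1)^2=2$.

The event $\|S_*-I\|_{\rm op}>1/2$ has probability at most $Ce^{-cn}$. As $\|\Xi_T-\Xi_0\|\le2k$, we may discard it. Write $h:=(h_j(0))_j$. Tyler's equation shows that $h$ has average one and that $\Xi_T-\Xi_0=(k/n)\sum_j(h_j-1)W_j$. Moreover, $1/h_j-1/h_j^*$ equals $\langle W_j,A_0^{-1}-S_*^{-1}\rangle$ plus a term that does not depend on $j$. Comparing empirical variances gives
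$$|h-1|\le C|h^*-1|+C\omega\|A_0-S_*\|.$$
Therefore
$$\|\Xi_T-\Xi_0\|\le C\mu\varepsilon|h^*-1|+C\mu^2\big(\|\Xi_T-\Xi_0\|+\|S_*-I-\Xi_0\|\big),$$
and (A.15) follows because $\mu$ is small.

Let $O$ be a uniformly distributed orthogonal matrix. Conjugation acts irreducibly on traceless symmetric matrices. So there is a constant $t_{\mathcal T}\ge0$ with $\mathrm E_O|\mathcal T(OAO')|^2=t_{\mathcal T}^2\|A\|^2$ for all such $A$. The function $\bar\ell(A):=\mathrm E_O\,\ell(OAO')$ is convex and orthogonally invariant, hence monotone for $\prec$. It is also $t_{\mathcal T}$-Lipschitz. By Proposition 4.1(i), on $\Omega$,
$$\bar\ell(\Xi_R)\le\bar\ell(\Xi_0)+t_{\mathcal T}\big(C\varepsilon+\|\Xi_T-\Xi_0\|\big).$$
Take expectations. By rotation invariance of $\Omega$ and of the law of the data, $\bar\ell$ may be replaced by $\ell$. By (A.14) and Jensen's inequality, $\mathrm E\ell(\Xi_0)\le\mathrm E\ell(\Xi_S)$. Also $t_{\mathcal T}^2\varepsilon^2\le\mathrm E|\mathcal T\Xi_S|^2/(k-1)$. With (A.15), this proves (i).

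Similarly, $\|\Xi_R\|\le\|\Xi_0\|+C\varepsilon+\|\Xi_T-\Xi_0\|$ on $\Omega$. Minkowski's inequality gives
$$\mathrm E\big[|\mathcal T\Xi_R|^21_\Omega\big]=t_{\mathcal T}^2\,\mathrm E\big[\|\Xi_R\|^21_\Omega\big]\le(1+C/\sqrt k)\,\mathrm E|\mathcal T\Xi_0|^2.\tag{A.16}$$
By (A.14), this is (ii).

For (iii), rotate and rescale so that $V=\operatorname{diag}(1,\Lambda_\perp)$. Then $\hat V$ is proportional to $V+B$, where $B:=V^{1/2}\Xi_RV^{1/2}$ satisfies $\|B\|_{\rm op}\le C\varepsilon\le\tau/4$ on $\Omega$. The largest eigenvalue $\hat\lambda$ of $V+B$ is within $C\varepsilon$ of $1$. Its eigenvector is proportional to $(1,x')'$, where
$$x=\big\{I+(I-\Lambda_\perp)^{-1}\big((\hat\lambda-1)I-B_{\perp\perp}\big)\big\}^{-1}(I-\Lambda_\perp)^{-1}B_{\perp1}.$$
Hence
$$\sin^2\angle(\hat\beta_1,\beta_1)\le|x|^2\le\Big(1+\frac{C\varepsilon}\tau\Big)\sum_{h\ge2}\frac{\lambda_1\lambda_h}{(\lambda_1-\lambda_h)^2}(\Xi_R)_{1h}^2.$$
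The result follows from (A.16), since $\mathrm E(\Xi_0)_{1h}^2=k/\{n(k+2)\}\le1/n$. $\square$
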